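# Stability and Scenario Reduction in Convex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## An Approach using Level Sets

**Abstract.** The scenario reduction method of Dupačová, Gröwe-Kuska and Römisch rests on a quantitative stability theorem for convex stochastic programs with a nonempty bounded solution set. Under local integrability conditions, it bounds the change of optimal values, solution sets and, for small $\varepsilon>0$, $\varepsilon$-approximate solution sets caused by a small perturbation of the probability measure. We give a short self-contained proof of the full theorem. Epi-distances and their perturbation theory are replaced by two elementary observations on convex level sets. We also prove the optimal redistribution rule for finitely many scenarios without duality, by an argument known from quantization theory.

**Key words.** Stochastic programming – quantitative stability – approximate solutions – level sets – scenario reduction

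*Mathematics Subject Classification:* 90C15, 90C31

## 1. Introduction

Many models for decisions under uncertainty lead to a convex stochastic program

$$\min_{x\in X} F_P(x),\qquad F_P(x):=\int_\Omega f(\omega,x)\,P(d\omega). \tag{1}$$

The feasible set $X\subset\mathbb R^n$ is nonempty, closed and convex, and $P$ is a Borel probability measure on a closed set $\Omega\subset\mathbb R^s$. The integrand $f:\Omega\times\mathbb R^n\to\overline{\mathbb R}$ is measurable in $\omega$, and convex and lower semicontinuous in $x$. We write

$$v(P):=\inf_{x\in X}F_P(x),\qquad S_\varepsilon(P):=\{x\in X:F_P(x)\le v(P)+\varepsilon\}\quad(\varepsilon\ge0),$$

and $S(P):=S_0(P)$.

In computations $P$ is replaced by a measure $Q$ with few atoms. Dupačová, Gröwe-Kuska and Römisch [3] base the choice of $Q$ on two theorems. Their Theorem 1, which they take from work of Römisch and Wets (cf. [12]), estimates the effect of the replacement on $v$, $S$ and $S_\varepsilon$. Their Theorem 2 gives the best weights for a prescribed subset of the scenarios of a discrete $P$. We prove both theorems under the original hypotheses and keep their numbers.

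The proof of the stability theorem in [3] relies on the epigraphical perturbation theory of Attouch and Wets [1], in the form of Proposition 7.61, Example 7.62 and Theorems 7.64 and 7.69 of [10]. It passes from a uniform distance to an epi-distance, then to a truncated distance of sets, and finally to the Pompeiu-Hausdorff distance. The later treatments known to us [11,12] also draw on this theory.

In Section 2 we show that none of it is needed. A convex level set that has a point inside a sphere and does not meet the sphere lies within it. This confines all relevant sets to one ball, on which the two objectives are uniformly close. In that ball, a short step towards a minimizer leads from one $\varepsilon$-approximate solution set into the other. Apart from Fatou's lemma, the only theorem used is that a lower semicontinuous function attains its minimum on a nonempty compact set.

In Section 3 we derive the redistribution rule and combine it with the stability estimates. The argument there is shorter than the primal-dual proof in [3], but in substance it is the nearest neighbour argument of quantization theory [2,4,6]. We do not claim to improve on that argument. The simplification over earlier work concerns Theorem 1.

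## 2. On stability of optimal values and solution sets

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. As in [3], $\mathcal P_f$ is the set of probability measures $Q$ on $\Omega$ such that

$$\int_\Omega\inf_{x\in X\cap\rho\mathbb B}f(\omega,x)\,Q(d\omega)>-\infty\qquad\text{and}\qquad\sup_{x\in X\cap\rho\mathbb B}F_Q(x)<\infty \tag{2}$$

for every $\rho>0$ with $X\cap\rho\mathbb B\ne\emptyset$. For $Q\in\mathcal P_f$ the function $F_Q$ is finite and convex on $X$. It is lower semicontinuous on $X$ by Fatou's lemma, since (2) provides an integrable minorant on each ball. For $P,Q\in\mathcal P_f$ the distance

$$d_{f,\rho}(P,Q):=\sup_{x\in X\cap\rho\mathbb B}|F_P(x)-F_Q(x)|$$

is nondecreasing in $\rho$.

We write $d(x,C)$ for the distance from a point $x$ to a set $C$, and

$$\mathrm{dl}_\infty(C,D):=\sup_{u\in\mathbb R^n}|d(u,C)-d(u,D)|$$

for the Pompeiu-Hausdorff distance. The conditioning function of (1) and its generalized inverse are

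$$\psi(\tau):=\inf\{F_P(x)-v(P):x\in X,\ d(x,S(P))\ge\tau\},\qquad\psi^{-1}(t):=\sup\{\tau\ge0:\psi(\tau)\le t\}.$$

Both are nondecreasing. We put $\Psi(\eta):=\eta+\psi^{-1}(2\eta)$ for $\eta\ge0$.

**Theorem 1.** *(stability)*
*Assume that $P\in\mathcal P_f$ and that $S(P)$ is nonempty and bounded. There are $\rho>0$ and $\bar\varepsilon>0$ with the following properties for all $Q\in\mathcal P_f$.*

*(a) If $d_{f,\rho}(P,Q)<\bar\varepsilon$, then*

$$|v(P)-v(Q)|\le d_{f,\rho}(P,Q)\qquad\text{and}\qquad\emptyset\ne S(Q)\subset S(P)+\Psi(d_{f,\rho}(P,Q))\,\mathbb B.$$

*(b) If $0<\varepsilon<\bar\varepsilon$ and $d_{f,\rho+\varepsilon}(P,Q)<\varepsilon$, then*

$$\mathrm{dl}_\infty(S_\varepsilon(P),S_\varepsilon(Q))\le\frac{2\rho}{\varepsilon}\,d_{f,\rho+\varepsilon}(P,Q).$$

*Proof.* Take $r>0$ with $\|x\|<r$ for all $x\in S(P)$. The set $\Sigma:=\{x\in X:\|x\|=r\}$ is compact and disjoint from $S(P)$. By lower semicontinuity there is an $\bar\varepsilon>0$ such that

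$$F_P\ge v(P)+3\bar\varepsilon\quad\text{on }\Sigma. \tag{3}$$

(If $\Sigma$ is empty, any $\bar\varepsilon$ will do.) Put $\rho:=2r$ and $K:=X\cap r\mathbb B$, and fix $z\in S(P)$. Let $Q\in\mathcal P_f$ satisfy

$$\Delta:=d_{f,r}(P,Q)<\bar\varepsilon.$$

This holds in both (a) and (b), because $\Delta\le d_{f,\rho}(P,Q)\le d_{f,\rho+\varepsilon}(P,Q)$.

*Step 1: the approximate solutions lie in $K$.* Consider the closed convex set

$$L:=\{x\in X:F_Q(x)\le F_Q(z)+\bar\varepsilon\}.$$

It contains $z$, and $\|z\|<r$. It does not meet $\Sigma$, since (3) gives

$$F_Q(x)-F_Q(z)\ge F_P(x)-F_P(z)-2\Delta>\bar\varepsilon\qquad(x\in\Sigma).$$

By convexity $L\subset K$. Hence $F_Q$ attains its minimum over $L$, which is also its minimum over $X$. As $v(Q)\le F_Q(z)$, we obtain

$$\emptyset\ne S(Q)\subset S_{\bar\varepsilon}(Q)\subset L\subset K.$$

The case $Q=P$ gives $S_{\bar\varepsilon}(P)\subset K$.

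*Step 2: values and solutions.* Thus $v(P)$ and $v(Q)$ are the minima over $K$ of two functions that differ there by at most $\Delta$. Therefore

$$|v(P)-v(Q)|\le\Delta, \tag{4}$$

and the functions $e_P:=F_P-v(P)$ and $e_Q:=F_Q-v(Q)$ differ by at most $2\Delta$ on $K$. For $x\in S(Q)$ this yields $\psi(d(x,S(P)))\le e_P(x)\le2\Delta$. Since $S(P)$ is closed, it follows that

$$S(Q)\subset S(P)+\psi^{-1}(2\Delta)\,\mathbb B. \tag{5}$$

This proves (a).

*Step 3: approximate solutions.* Let $0<\varepsilon\le\bar\varepsilon$ and $t:=2\Delta/(\varepsilon+2\Delta)$. A point $x\in S_\varepsilon(Q)$ lies in $K$, so $e_P(x)\le\varepsilon+2\Delta$. Since $e_P$ is convex and $e_P(z)=0$, the point $y:=(1-t)x+tz\in X$ satisfies

$$e_P(y)\le(1-t)(\varepsilon+2\Delta)=\varepsilon\qquad\text{and}\qquad\|x-y\|=t\|x-z\|\le2rt.$$

So every point of $S_\varepsilon(Q)$ is within $2rt$ of $S_\varepsilon(P)$. The same holds with $P$ and $Q$ exchanged, using a point of $S(Q)\subset K$ in place of $z$. By the triangle inequality,

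$$\mathrm{dl}_\infty(S_\varepsilon(P),S_\varepsilon(Q))\le2rt=\frac{4r\Delta}{\varepsilon+2\Delta}\le\frac{2\rho}{\varepsilon}\,\Delta. \tag{6}$$

This proves (b). $\square$

Each step uses a familiar device. Trapping the minimizers of a convex function behind a sphere is standard in statistical consistency proofs (see [5] and [13, Chapter 5]). The growth estimate of Step 2 is used in [8,11]. Moving along a segment towards a point of lower function value is the idea of Robinson's error bound [9], and it also underlies the results on approximate solutions in [1,10].

The saving comes from carrying out Step 1 first, and for a whole level set. From then on the two objectives are compared at the same point of the same compact set. No epigraph is shifted, no set is truncated and the radius never changes. The theorems of [10] cover more general perturbations, such as changes of the feasible set, but Theorem 1 does not need that generality.

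*Remark 1.* (what the proof gives)
The estimates (4)–(6) hold for all $0<\varepsilon\le\bar\varepsilon$ under the single condition $d_{f,r}(P,Q)<\bar\varepsilon$. Hence the size of the perturbation in (b) need not be smaller than $\varepsilon$, and the radius need not be enlarged by $\varepsilon$. The summand $\eta$ in $\Psi(\eta)$ can be dropped as well.

*Example 1.* (sharpness of the constants)
Let $X=[-1,1]$, $\Omega=[0,\infty)$ and $f(\omega,x)=\omega x$. For $\varepsilon,\Delta>0$ take the Dirac measures $P=\delta_{\varepsilon/2+\Delta}$ and $Q=\delta_{\varepsilon/2}$. For any $r>1$ the set $\Sigma$ is empty, so every $\bar\varepsilon$ is admissible. We have $d_{f,r}(P,Q)=\Delta=v(Q)-v(P)$ and

$$S_\varepsilon(Q)=[-1,1],\qquad S_\varepsilon(P)=\Big[-1,\ 1-\frac{4\Delta}{\varepsilon+2\Delta}\Big].$$

Thus (4) is an equality. Letting $r$ decrease to $1$ shows that the factor $4$ in (6) cannot be lowered.

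## 3. Scenario reduction with optimal weights

Now let $P=\sum_{i=1}^Np_i\delta_{\omega_i}$ with all $p_i>0$, and let $J$ be a proper subset of $\{1,\dots,N\}$ indexing the scenarios to be deleted. Let $c:\Omega\times\Omega\to\mathbb R_+$ vanish on the diagonal, and put $c_{ij}:=c(\omega_i,\omega_j)$. None of the further conditions imposed on $c$ in [3] is needed.

For a probability vector $q=(q_j)_{j\notin J}$, the Kantorovich functional of $P$ and $\sum_{j\notin J}q_j\delta_{\omega_j}$ is

$$D(J;q):=\min\Big\{\sum_{i=1}^N\sum_{j\notin J}c_{ij}\eta_{ij}:\ \eta_{ij}\ge0,\ \sum_{j\notin J}\eta_{ij}=p_i,\ \sum_{i=1}^N\eta_{ij}=q_j\Big\}.$$

For each $i\in J$ choose any $j(i)\in\arg\min_{j\notin J}c_{ij}$.

**Theorem 2.** *(optimal redistribution)*
*The minimum of $D(J;q)$ over all probability vectors $q$ equals*

$$D_J:=\sum_{i\in J}p_i\min_{j\notin J}c_{ij}.$$

*It is attained at the weights $\bar q_j:=p_j+\sum_{i\in J,\ j(i)=j}p_i$, $j\notin J$.*

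*Proof.* Put $j(i):=i$ for $i\notin J$. Then $c_{i,j(i)}$ is a smallest entry of row $i$ for every $i$, and it is zero for $i\notin J$. Any matrix $\eta$ that is feasible for some $q$ satisfies

$$\sum_{i,j}c_{ij}\eta_{ij}\ge\sum_{i,j}c_{i,j(i)}\eta_{ij}=\sum_ip_i\,c_{i,j(i)}=D_J.$$

Equality holds for the matrix whose row $i$ has all its mass $p_i$ in column $j(i)$. The column sums of this matrix are the $\bar q_j$. $\square$

For powers of the Euclidean distance this is the argument of [6, Proposition 1.1(a)]; see also [4, Lemma 3.4] and [2].

The assignment $i\mapsto j(i)$ also links the two theorems directly, with no appeal to Fortet-Mourier metrics or duality. Optimal values are estimated through couplings in the same spirit in [7].

**Corollary 1.** *(error of the reduced program)*
*Let the discrete measure $P$ satisfy the assumptions of Theorem 1, and take $r$ and $\bar\varepsilon$ from its proof. Suppose that, for a nondecreasing function $g:\mathbb R_+\to\mathbb R_+$,*

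$$|f(\omega_i,x)-f(\omega_j,x)|\le g(\|x\|)\,c_{ij}\qquad\text{for all }x\in X\text{ and all }i,j.$$

*Put $\bar Q:=\sum_{j\notin J}\bar q_j\delta_{\omega_j}$. If $g(r)D_J<\bar\varepsilon$, then*

$$|v(P)-v(\bar Q)|\le g(r)D_J,\qquad\emptyset\ne S(\bar Q)\subset S(P)+\psi^{-1}(2g(r)D_J)\,\mathbb B,$$

*and, for $0<\varepsilon\le\bar\varepsilon$,*

$$\mathrm{dl}_\infty(S_\varepsilon(P),S_\varepsilon(\bar Q))\le\frac{4r\,g(r)}{\varepsilon}\,D_J.$$

*Proof.* Since all $p_i$ are positive, (2) for $P$ implies that each $f(\omega_i,\cdot)$ is bounded on bounded subsets of $X$. Hence $\bar Q\in\mathcal P_f$. For $x\in X\cap r\mathbb B$ we have

$$|F_P(x)-F_{\bar Q}(x)|=\Big|\sum_{i\in J}p_i\big(f(\omega_i,x)-f(\omega_{j(i)},x)\big)\Big|\le g(r)D_J.$$

So $d_{f,r}(P,\bar Q)\le g(r)D_J<\bar\varepsilon$, and Step 1 and the estimates (4)–(6) apply. $\square$
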